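# Variational inclusions in Lebesgue spaces without operator norms: a sharp smoothness threshold for the Hilbert rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone inclusions $0\in Fz+Mz$ in closed subspaces of finite products of Lebesgue spaces with exponents in $(1,p]$, where $2\le p<\infty$. Here $M$ is maximal monotone and $F$ is monotone with a $\nu$-Hölder derivative. We give a method that uses values of $F$, generalized resolvents of $M$ and a bound on the distance to a solution. It needs no operator norm or smoothness constant. If $\nu>(p-2)/(p+1)$, its residual after $n$ steps is $O(1/n)$, the optimal rate in Hilbert space. The threshold is sharp: for smaller $\nu$, the best residual attainable in $\ell_p$ is $n^{-\nu-(2+\nu)/p+o(1)}$, and the same method attains it. We give applications to split equality problems and to convex minimization.

*Keywords:* Variational inclusion, split equality problem, operator norm, duality mapping, oracle complexity.
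*2020 MSC:* 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Let $E$ be a real Banach space and $T:E\to2^{E^*}$ a maximal monotone operator. The variational inclusion problem asks for $z$ with $0\in Tz$. We measure the quality of an approximate solution by its *residual* $\operatorname{dist}(0,Tz)$.

Following Moudafi's work on split inclusions [18], Guo, He and Chen [11] studied the problem
$$0\in T_1x,\qquad 0\in T_2y,\qquad Ax=By \tag{1.1}$$
in Hilbert spaces. Jolaoso, Ogbuisi and Mewomo [16] proposed a Halpern-type method for (1.1) in $p$-uniformly convex, uniformly smooth spaces, the main examples being $L_p$ and $\ell_p$. Their stepsizes avoid $\|A\|$ and $\|B\|$, because matrix $p$-norms are NP-hard to approximate [13]. They give no rate. This leaves a basic question: *how much speed is lost by leaving Hilbert space and giving up the operator norms?*

In Hilbert space, anchored methods give residual $O(1/n)$ after $n$ evaluations of a Lipschitz monotone operator [7, 27]. Affine operators already require this [20], so extra smoothness does not help methods that use only operator values. It does help when derivatives can be evaluated; see [15], and [5] for non-Euclidean minimization. In $L_p$ with $p>2$, the mirror-prox analysis [19], run with the function $\|\cdot\|^p$, gives only a gap of order $n^{-2/p}$.

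We show that in $L_p$ extra smoothness does help methods that use only operator values, and we determine by how much. Let $1/p+1/q=1$. Let $\mathcal C_{p,\nu}$ be the class of differentiable monotone maps $F:\ell_p\to\ell_q$ that have a zero in the unit ball and satisfy
$$\|F'(z)\|\le1,\qquad \|F'(z)-F'(z')\|\le\|z-z'\|^\nu .$$
Let $\mathcal R_n$ be the best worst-case residual on this class over deterministic methods that make $n$ evaluations of $F$.

**Theorem 1.1.** *Let $2\le p<\infty$ and $0<\nu\le1$. Then*
$$\mathcal R_n\asymp\frac1n\quad\text{if }\nu>\frac{p-2}{p+1},\qquad\qquad \mathcal R_n=n^{-\nu-\frac{2+\nu}{p}+o(1)}\quad\text{if }\nu\le\frac{p-2}{p+1}.$$
*In the second case the lower bound also holds, with probability at least $1/2$, for randomized methods that see $F$ on an arbitrarily small neighbourhood of each query.*

This follows from Theorems 3.1 and 3.3. In particular, a Lipschitz derivative restores the Hilbert rate for every finite $p\ge2$. Below the threshold, values of $F$ give the same exponent as values and derivatives together. The upper bound also covers set-valued terms and Sobolev spaces, and the method needs neither $\nu$ nor any operator norm.

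The proof has three parts.

1. We replace the duality mapping by one with a pointwise memory, which controls the square function of the steps. This adapts Burkholder's method [4] and pathwise martingale inequalities [1, 2]. Related ideas appear in adaptive online learning [8, 10] and in Sherman's method for bilinear $\ell_\infty$ problems [25]. That smooth families of operators respect square functions is a known principle [14].
2. We query $F$ at nested averages, so that $F'$ varies little over every block of time. A single level is Halpern averaging with an optimistic prediction [6, 22]. Other optimal averaging schemes are known in Hilbert space [26], and regularization at several time scales is used in [17].
3. We build a hard monotone operator from a smoothed running minimum. It hides coordinates as in [21], and its random threshold was suggested by the sparse vector technique [9].

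Our results bound residuals; we do not claim convergence of the iterates. We also do not treat general $p$-uniformly convex spaces.

## 2. Preliminaries

Fix $2\le p<\infty$. Let $X$ be a finite product of real spaces $L_{r_i}$ with $1<r_i\le p$, normed by the maximum of the factor norms. Let $E$ be a closed subspace of $X$.

We regard elements of $X$ as functions on a disjoint union of measure spaces, and write $r$ for the piecewise constant exponent. Put $[f]=\int|f|^r$. Then
$$\|f\|\le1+[f],\qquad \big\||f|^{r-1}\big\|_{X^*}\le C(1+[f]). \tag{2.1}$$
Elements of $X^*$ act on $E$ by restriction. The constants $c,C>0$ may change from line to line. They depend only on the list of exponents, on $p$, and on the parameters $\nu,\gamma,\eta$ introduced later.

**Lemma 2.1** ([3, 23, 24]). *Let $M,M'$ be maximal monotone operators on a reflexive space $E$.*

(i) *The closure of the domain $D(M)$ is convex.*

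(ii) *A continuous monotone map $E\to E^*$ is maximal. If $D(M)$ meets the interior of $D(M')$, then $M+M'$ is maximal.*

(iii) *Let $\Psi:E\to E^*$ be continuous, strictly monotone and bounded on bounded sets. Suppose that $\langle\Psi v,v-v'\rangle/\|v\|\to\infty$ as $\|v\|\to\infty$, for every $v'$. Then each element of $E^*$ belongs to $(\Psi+M)v$ for exactly one $v$.*

**Lemma 2.2.** *For finite families $d_j,d_j'\in E$ and $f_j\in X$, scalars $|c_j|\le1$, and a bounded linear map $K:E\to E^*$,*
$$\Big|\sum c_j\langle Kd_j,d_j'\rangle\Big|\le C\|K\|\,\Big\|\Big(\sum d_j^2\Big)^{1/2}\Big\|\,\Big\|\Big(\sum d_j'^2\Big)^{1/2}\Big\|, \tag{2.2}$$
$$\Big(\sum\|f_j\|^p\Big)^{1/p}\le C\Big\|\Big(\sum f_j^2\Big)^{1/2}\Big\|. \tag{2.3}$$

**Proof.** With independent random signs $\epsilon_j$, the sum in (2.2) equals $\mathbb E\langle K\sum\epsilon_jc_jd_j,\sum\epsilon_jd_j'\rangle$. Apply the Cauchy–Schwarz inequality, and then Khintchine's inequality in each factor of $X$. Inequality (2.3) follows from Minkowski's inequality, since $r_i\le p$ and $2\le p$. □

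Given $v_0=0,v_1,v_2,\dots$ in $E$, define its *memory* $S_j$ and its *duality sequence* $\xi_j$ pointwise. Put $S_0=\xi_0=0$ and
$$S_j=\max\Big\{|v_j|,\Big(S_{j-1}^2+\frac{(v_j-v_{j-1})^2}{r}\Big)^{1/2}\Big\},\qquad \xi_j=S_j^{\,r-\alpha}|v_j|^{\alpha-1}\operatorname{sgn}v_j, \tag{2.4}$$
where $\alpha=\min\{2,(1+r)/2\}$. Wherever $S_j=|v_j|$, this is the usual duality mapping $J_rv_j=|v_j|^{r-1}\operatorname{sgn}v_j$. Note that
$$\sum_{j\le k}(v_j-v_{j-1})^2\le rS_k^2. \tag{2.5}$$

**Lemma 2.3.** (i) *For fixed $v_0,\dots,v_{j-1}$, the map $v_j\mapsto\xi_j$ satisfies the hypotheses on $\Psi$ in Lemma 2.1(iii).*

(ii) *There are $c_0,C_0>0$, depending only on the exponents, such that for all $k$ and all $\|u\|\le1$,*
$$\sum_{j=1}^k\langle\xi_j-\xi_{j-1},u-v_j\rangle\le C_0-c_0[S_k]. \tag{2.6}$$

**Proof.** We argue pointwise. Write $v,S$ for the values at time $j$, write $v_-,S_-$ for those at time $j-1$, and put $d=v-v_-$.

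(i) For $v>0$, $\xi_j$ is the maximum of $v^{r-1}$ and $Q^{(r-\alpha)/2}v^{\alpha-1}$, where $Q=S_-^2+d^2/r$. Since $vd\ge-v_-^2/4\ge-Q/4$, the logarithmic derivative of the second function is at least
$$\frac1v\Big(\alpha-1-\frac{r-\alpha}{4r}\Big)>0.$$
The case $v<0$ is symmetric. So $\xi_j$ is continuous and strictly increasing in $v$. The remaining properties follow from $|\xi_j|\le C(S_-+|v|)^{r-1}$ and $\xi_jv\ge|v|^r$.

(ii) Let $P(v,S)=\frac1\alpha|v|^\alpha S^{r-\alpha}-cS^r$. On $[-S,S]$ the function $|t|^\alpha/\alpha$ is strongly convex with modulus $(\alpha-1)S^{\alpha-2}$. Hence $P(v,S)-P(v_-,S_-)-\xi_{j-1}d$ is at least
$$\frac{\alpha-1}2S_-^{r-\alpha}S^{\alpha-2}d^2+\frac{|v|^\alpha}\alpha\big(S^{r-\alpha}-S_-^{r-\alpha}\big)-c\big(S^r-S_-^r\big).$$
We claim that this is nonnegative for small $c$. We may assume $S>0$.

If $|v|\ge S/4$, the second term dominates the third, because
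$$S^r-S_-^r\le\frac r{r-\alpha}S^\alpha\big(S^{r-\alpha}-S_-^{r-\alpha}\big).$$
If $|v|<S/4$, then $S^2=S_-^2+d^2/r$. Thus $S\le2S_-+S/4$, so $S_-\ge3S/8$. Also $S^r-S_-^r\le rS^{r-2}(S^2-S_-^2)=S^{r-2}d^2$. So the first term dominates the third.

Summation by parts now gives
$$\sum_{j\le k}(\xi_j-\xi_{j-1})(u-v_j)\le\xi_k(u-v_k)+P(v_k,S_k)\le|u|S_k^{r-1}-cS_k^r.$$
Apply Young's inequality and integrate. □

## 3. Main results

Let $F:E\to E^*$ be continuous and monotone, and let $M$ be maximal monotone. Suppose that $F+M$ has a zero within a known distance $R$ of the origin. We describe the method for $R=1$. In general, apply it to $z\mapsto(F+M)(Rz)$ and multiply the output by $R$.

**Blocks.** Let $n\ge4$ be a power of 2, and let $D$ be the largest integer with $4^14^2\cdots4^D\le n$. Put $N_l=4^l$ for $l<D$, and $N_D=n/(N_1\cdots N_{D-1})$. Then $4^l\le N_l\le4\cdot16^l$.

The root block $\{1,\dots,n\}$ has level 0. Each block $I$ of level $l-1$ is cut into $N=N_l$ consecutive children $I_1,\dots,I_N$ of equal length. The blocks of level $D$ are singletons, which we identify with their elements. At level $l$ we use the weights
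$$a_i=\min\{1,i2^{-l}\},\qquad h_i=a_1+\dots+a_i,\qquad h_0=0.$$
Starting from $s=\kappa=1$ at the root, define
$$s_{I_i}=s_I\frac{a_i}{h_i},\qquad \kappa_{I_i}=\kappa_I\frac{h_i}{h_N},\qquad m_I=s_I\kappa_I,\qquad \omega_{I,j}=\frac1{m_I}\sum_{k\in I,\ k\ge j}m_k.$$
Since $m_{I_i}=m_Ia_i/h_N$, we have $m_I=\sum_{j\in I}m_j$. For $1\le k<n$, let $I(k)$ be the largest block that starts at $k+1$. These are exactly the children that are not first children.

**Averages.** Given the earlier points $z_k$, define affine maps by $U_{\rm root}(v)=v$ and
$$U_{I_i}(v)=\frac{h_{i-1}z_{\min I_i-1}+a_iU_I(v)}{h_i}. \tag{3.1}$$
For $i=1$ the first term is absent. Thus $U_I(v)$ is a convex combination of $v$, with weight $s_I$, and of points $z_k$ with $k<\min I$.

**Memories.** For $1\le l\le D$, apply (2.4) to the subsequence of $v_0=0,v_1,\dots$ taken at time 0 and at the ends of the blocks of level $l$. Let $S_j^l$ and $\xi_j^l$ be the latest values at time $j$. With $w_l=2^{-l}$ for $l<D$ and $w_D=1$, put
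$$\Xi_j=\sum_lw_l\xi_j^l,\qquad \Sigma_j=\sum_lw_l[S_j^l].$$
The sequence $\Sigma_j$ is nondecreasing.

**The method.** Fix $\Lambda>0$. For $j=1,\dots,n$, compute
$$\begin{cases}
\tilde z_j=U_j(v_{j-1}),\qquad G_j^-=\displaystyle\sum_{k<j:\ j+1\in I(k)}\kappa_k\,\omega_{I(k),j+1}\,g_k,\\[2mm]
v_j\in E\text{ and }\zeta_j\in M(U_j(v_j))\text{ such that }\ \Lambda\Xi_j+\kappa_j(F\tilde z_j+\zeta_j)+G_j^-=0,\\[1mm]
z_j=U_j(v_j),\qquad g_j=Fz_j+\zeta_j.
\end{cases} \tag{3.2}$$

Each step uses two values of $F$ and one generalized resolvent of $M$, with the map $v_j\mapsto\Xi_j$ in place of the duality mapping. This resolvent may cost more than the usual one. If $M=0$ and $E=X$, it is a scalar increasing equation at each point.

**Theorem 3.1.** *There are constants $\rho$ and $C_1$, depending only on the exponents of $X$, with the following property. Let $0<\nu\le1$. Suppose that $F$ is Fréchet differentiable on the ball of radius $\rho R$, and that on this ball*
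$$\|F'(0)\|\le L,\qquad\|F'(z)-F'(z')\|\le H\|z-z'\|^\nu.$$
*Let $0<\gamma\le1$ and $\gamma<\nu+(2+\nu)/p$. If*
$$\Lambda\ge C\Big(\frac{LR}n+\frac{HR^{1+\nu}}{n^\gamma}\Big), \tag{3.3}$$
*then the element $g_n\in(F+M)z_n$ produced by (3.2) satisfies $\|g_n\|\le C_1\Lambda$.*

**Proof.** We may take $R=1$. Let $u$ be a zero of $F+M$ with $\|u\|\le1$. Put $\Sigma^*=(2C_0+1)/c_0$ and $\rho=\Sigma^*+2$. By (2.1),
$$\Sigma_k\le\Sigma^*\quad\Longrightarrow\quad\|v_j\|<\rho\ \text{ for all }j\le k. \tag{3.4}$$
The proof has four steps.

**STEP 1: The method is well defined.** By Lemmas 2.1(iii) and 2.3(i), the second line of (3.2) has a unique solution for every $\Lambda>0$.

We introduce the notation $d_j=v_j-v_{j-1}$ and
$$G_j=G_j^-+\kappa_jg_j,\qquad e_j=\kappa_j(Fz_j-F\tilde z_j),\qquad G_0=e_0=0.$$
The second line of (3.2) then reads $G_j=e_j-\Lambda\Xi_j$. Also $G_n=g_n$. For a block $I$, put
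$$b_I=U_I(v_{\min I-1}),\qquad V_I=\sum_{j\in I}d_j,\qquad\bar V_I=\sum_{j\in I}\omega_{I,j}d_j.$$
Induction upward from the singletons, using (3.1), gives
$$z_{\max I}=\sum_{j\in I}\frac{m_j}{m_I}U_I(v_j)=b_I+s_I\bar V_I. \tag{3.5}$$

**STEP 2: A consequence of monotonicity.** Let $v_1,\dots,v_n$ be arbitrary, with $z_j=U_j(v_j)$ and $g_j\in(F+M)z_j$. We show that
$$0\le\langle g_n,z_n-u\rangle\le\sum_{j=1}^n\langle G_j-G_{j-1},v_j-u\rangle. \tag{3.6}$$
The first inequality is monotonicity. For the second, define
$$Q_I=\frac{\kappa_I}{s_I}\big\langle g_{\max I},\,z_{\max I}-U_I(v_{\max I})\big\rangle.$$
This vanishes on singletons and equals $\langle g_n,z_n-v_n\rangle$ at the root.

Fix $I$ with children $I_1,\dots,I_N$. Write $y_i=z_{\max I_i}$, $t_i=g_{\max I_i}$, and
$$P_i=h_i\langle t_i,y_i-U_I(v_{\max I_i})\rangle,\qquad P_0=0.$$
Terms multiplied by $h_0$ are absent below. By (3.1) and monotonicity,
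$$\frac{s_Ih_N}{\kappa_I}Q_{I_i}=P_i+\frac{h_ih_{i-1}}{a_i}\langle t_i,y_i-y_{i-1}\rangle\ge P_i+\frac{h_ih_{i-1}}{a_i}\langle t_{i-1},y_i-y_{i-1}\rangle.$$
For $i\ge2$, (3.1) and (3.5) give
$$y_i-y_{i-1}=\frac{a_i}{h_i}\big(U_I(v_{\max I_{i-1}})-y_{i-1}+s_I\bar V_{I_i}\big).$$
So the right side above equals $P_i-P_{i-1}+s_Ih_{i-1}\langle t_{i-1},\bar V_{I_i}\rangle$. Summing over $i$, we obtain
$$Q_I\le\sum_iQ_{I_i}-\sum_{i\ge2}\kappa_{I_{i-1}}\langle t_{i-1},\bar V_{I_i}\rangle.$$
A block and its last element have the same $\kappa$. Summing over all blocks therefore gives
$$\langle g_n,z_n-v_n\rangle\le-\sum_{k<n}\kappa_k\langle g_k,\bar V_{I(k)}\rangle=-\sum_{j=1}^n\langle G_{j-1},d_j\rangle.$$
Add $\langle G_n,v_n-u\rangle$ and sum by parts to get (3.6).

**STEP 3: The prediction error.** We show that
$$\Sigma_k\le\Sigma^*\quad\Longrightarrow\quad\Big|\sum_{j<k}\langle e_j,d_{j+1}\rangle\Big|\le C\Big(\frac Ln+\frac H{n^\gamma}\Big). \tag{3.7}$$

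*The weights.* Let $\tau_I$ be the product of the weights $a_i$ along the path from the root to $I$. At level $l$ we have $h_N\ge N_l(1-2^{-l-1})$. Hence
$$m_j\le2\tau_I/n\qquad(j\in I). \tag{3.8}$$
We also have $1/i\le a_i/h_i\le2/i$, and so $a_i(a_i/h_i)^\nu\le2\max\{i,2^l\}^{-\nu}$.

By the assumption on $\gamma$, we can choose $\beta\in(0,1]$ with
$$\beta\ge1-\frac{2+\nu}p,\qquad\delta:=\nu+1-\gamma-\beta>0.$$
Since $\max\{i,2^l\}\le N_l$,
$$\Big(\sum_{i\le N_l}\max\{i,2^l\}^{-\nu/\beta}\Big)^\beta\le N_l^{1-\gamma}\Big(\sum_{i\ge1}\max\{i,2^l\}^{-1-\delta/\beta}\Big)^\beta\le CN_l^{1-\gamma}2^{-\delta l}.$$
Multiplying over the levels gives
$$\Big(\sum_{\operatorname{level}I=l}(\tau_Is_I^\nu)^{1/\beta}\Big)^\beta\le C^l\,2^{-\delta l^2/2}\,n^{1-\gamma}. \tag{3.9}$$

*The displacements.* Let $B_l$ and $\bar B_l$ be the $\ell_p$ norms of the families $(\|V_I\|)$ and $(\|\bar V_I\|)$, over blocks of level $l\ge1$ with $\max I\le k$. By (2.1), (2.3) and (2.5), $B_l\le C2^l$. Moreover,
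$$\bar V_I=\sum_i\frac{a_i}{h_N}\Big(\sum_{t<i}V_{I_t}+\bar V_{I_i}\Big),\qquad\frac{a_i}{h_N}\le\frac2N.$$
Jensen's inequality gives
$$\bar B_l\le N_{l+1}B_{l+1}+(2/N_{l+1})^{1/p}\bar B_{l+1},\qquad\bar B_D=B_D.$$
Iterating,
$$\bar B_l\le C\sum_{t\ge0}32^{l+t}\prod_{i=1}^t(2\cdot4^{-i})^{1/p}\le C\,32^l.$$

Let $I$ have level $l\ge1$, parent $\hat I$, and $\min I\le k$. By (3.1) and (3.5),
$$\|b_I-b_{\hat I}\|\le s_{\hat I}\sum_{I'}\big(\|V_{I'}\|+\|\bar V_{I'}\|\big),$$
where $I'$ runs over the earlier siblings of $I$. Since $s_{\hat I}\le N_ls_I$, there are numbers $\lambda_I\ge0$ with
$$\|b_I-b_{\hat I}\|\le s_I\lambda_I,\qquad\Big(\sum_{\operatorname{level}I=l}\lambda_I^p\Big)^{1/p}\le N_l^2(B_l+\bar B_l)\le C^l. \tag{3.10}$$
Finally, put $\sigma_I=\|(\sum_{j\in I,\,j<k}(d_j^2+d_{j+1}^2))^{1/2}\|$. By (2.3) and (2.5), at every level,
$$\sum_{\operatorname{level}I=l}\sigma_I^p\le C. \tag{3.11}$$

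*The sum.* We have $\tilde z_j=b_j$ and $z_j=b_j+s_jd_j$. Hence $e_j=m_jK_jd_j$, where $K_j=\int_0^1F'(b_j+ts_jd_j)\,dt$. By (3.4), all points involved lie in the ball of radius $\rho$. Write
$$K_j=F'(0)+\sum_{I\ni j,\ I\ne{\rm root}}\big(F'(b_I)-F'(b_{\hat I})\big)+\big(K_j-F'(b_j)\big).$$

By (2.2) and (3.8), the first term contributes at most $CL/n$ to the sum in (3.7).

Each middle term is a fixed operator on its block, so (2.2) applies to it as well. Use Hölder's inequality, which is valid because $\beta+\nu/p+2/p\ge1$, together with (3.9)–(3.11). Level $l$ then contributes at most
$$\frac{CH}n\sum_{\operatorname{level}I=l}\tau_Is_I^\nu\lambda_I^\nu\sigma_I^2\le\frac H{n^\gamma}\,C^l\,2^{-\delta l^2/2}.$$

The last term has norm at most $H(s_j\|d_j\|)^\nu$. It obeys the same bound as level $D$, with $\|d_j\|$ in place of $\lambda_j$. Since $\sum_lC^l2^{-\delta l^2/2}<\infty$, (3.7) follows.

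**STEP 4: The memories stay bounded.** We prove $\Sigma_k\le\Sigma^*$ by induction. We have $\Sigma_0=0$; assume the bound for $k-1$.

Inequality (3.6) concerns a complete run, so we complete the first $k-1$ steps by an auxiliary run. Let $\mathcal N$ be the normal cone operator of the ball of radius $\rho$. For $j\ge k$, determine $v_j$ from
$$G_j=e_j-\Lambda\Xi_j-\sum_{i=k}^j\eta_i,\qquad\eta_j\in\mathcal N(v_j). \tag{3.12}$$
Here $e_k$ is defined as before, while $e_j=0$ for $j>k$. Thus the steps after $k$ treat $F+M$ implicitly.

These steps are solvable. Indeed, $U_j(u)\in\overline{D(M)}$ by Lemma 2.1(i). So some $v$ in the open ball has $U_j(v)\in D(M)$, and Lemma 2.1(ii) and (iii) apply.

Insert (3.12) in (3.6). Use (2.6) at each level, the bound $\sum w_l\le2$, and $\langle\eta_j,u-v_j\rangle\le0$. With $d_{n+1}=u-v_n$, the auxiliary run satisfies
$$0\le\Lambda(2C_0-c_0\Sigma_n)-\sum_{j\le k}\langle e_j,d_{j+1}\rangle.$$
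The terms with $j<k-1$ are bounded by (3.7). Each of the at most two remaining terms is at most $C(L+H)/n$ in absolute value, because all points lie in the ball. So if the constant in (3.3) is large enough, the whole sum is at most $\Lambda$ in absolute value. Hence $\Sigma_k\le\Sigma_n\le\Sigma^*$ in the auxiliary run.

By (3.4), $v_k$ is interior to the ball, so $\eta_k=0$. By uniqueness, the auxiliary step $k$ is the true step $k$. This completes the induction.

Finally, $g_n=e_n-\Lambda\Xi_n$. We have $\|e_n\|\le\Lambda$ by (3.3), and $\|\Xi_n\|\le C(1+\Sigma^*)$ by (2.1). □

**Corollary 3.2** (no operator norms). *Given $\varepsilon>0$, put $\Lambda=\varepsilon/C_1$, and run (3.2) with $n=4,8,16,\dots$ until $\|g_n\|\le\varepsilon$. This procedure does not use $L$, $H$, $\nu$ or $\gamma$. Under the hypotheses of Theorem 3.1 on $F$ and $\gamma$, it stops after a total of at most*
$$C\Big(1+\frac{LR}\varepsilon+\Big(\frac{HR^{1+\nu}}\varepsilon\Big)^{1/\gamma}\Big)$$
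*steps. If $\nu>(p-2)/(p+1)$, one may take $\gamma=1$.*

**Proof.** Every run is well defined by Step 1. The procedure stops no later than the first $n$ that satisfies (3.3). The condition $\nu>(p-2)/(p+1)$ is equivalent to $\nu+(2+\nu)/p>1$. □

We turn to lower bounds. A *local method* may be randomized, and at each query it receives the germ of $F$ at the query point.

**Theorem 3.3.** *Let $2\le p<\infty$, $0<\nu\le1$ and $n\ge1$.*

(a) *For every $\varepsilon>0$ there is $c=c(p,\nu,\varepsilon)>0$ with the following property. For every local method with $n$ queries, there is $F\in\mathcal C_{p,\nu}$ on which its residual is at least $c\,n^{-\nu-(2+\nu)/p-\varepsilon}$ with probability at least $1/2$.*

(b) *For every deterministic method with $n$ evaluations, there is an affine $F\in\mathcal C_{p,\nu}$ on which its residual is at least $1/(8n+8)$.*

**Proof.** Steps 1–4 prove (a), and Step 5 proves (b).

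**STEP 1: A monotone map on $\mathbb R^m$.** Put $m=n+1$ and $\delta=1/(6m)$. Fix $\eta\le\varepsilon/6$ such that $1/\eta\ge2$ is an integer. Let $a,b$ be independent random variables on $[1,2]$, each with density proportional to $((t-1)(2-t))^{1/\eta-1}$. Let $\theta(w)=\min\{w_+,1\}$.

For $x\in\mathbb R^m$, put $\Pi_1=1$ and, for $k=1,\dots,m$,
$$W_k=\Pi_k-ax_k-b\delta,\qquad\pi_k=\mathbb E\,\theta(W_k),\qquad\Pi_{k+1}=\Pi_k-\pi_k-3\delta,$$
$$\Phi_k(x)=-\mathbb E\,[a\,\theta(W_k)].$$
Then $-m\le\Pi_k\le1$. The map $\Phi$ vanishes at $(1,\dots,1)$, since every $W_k$ is negative there.

Let $\Delta$ denote the difference between the values for two inputs. Since $\theta$ is nondecreasing and 1-Lipschitz,
$$\Delta\Phi_k\Delta x_k+\Delta\pi_k\Delta\Pi_k=\mathbb E[\Delta\theta(W_k)\,\Delta W_k]\ge(\Delta\pi_k)^2.$$
It follows that $\Delta\Phi_k\Delta x_k\ge\frac12(\Delta\Pi_{k+1})^2-\frac12(\Delta\Pi_k)^2$. Summing, with $\Delta\Pi_1=0$, shows that $\Phi$ is monotone.

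**STEP 2: Locality and residual.** Suppose that $|x_j|<\delta/4$ for all $j\ge k$. Then $\delta/2<ax_j+b\delta<5\delta/2$ for these $j$. Hence $\pi_k\ge\Pi_k-5\delta/2$ and $\Pi_{k+1}<0$. So $W_j<0$ and $\Phi_j(x)=0$ for $j>k$. The components $\Phi_1,\dots,\Phi_k$ depend only on $x_1,\dots,x_k$.

Taking $k=m$, we also get
$$|x_m|<\delta/4\quad\Longrightarrow\quad\|\Phi(x)\|_1\ge\sum_k\pi_k=1-3m\delta-\Pi_{m+1}\ge\tfrac12. \tag{3.13}$$

**STEP 3: Smoothness.** We show that, as a map from $\ell_\infty^m$ to $\ell_1^m$,
$$\|\Phi'(x)\|\le Cm^{3\eta},\qquad\|\Phi''(x)\|\le Cm^{1+6\eta}. \tag{3.14}$$
Put $q_k=\mathbb P(W_k>0)$, $\sigma_k=\max\{|x_k|,\delta\}$ and $\mu_k=\min\{1,1/\sigma_k\}$.

The density of $a$ at $t$ is at most $C\min\{\mathbb P(a<t),\mathbb P(a>t)\}^{1-\eta}$, and the same holds for $b$. Condition on whichever of $a,b$ has the smaller coefficient in $W_k$ in absolute value, and apply Jensen's inequality. This bounds the density of $W_k$ on $[0,\infty)$ by
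$$f_k:=Cq_k^{1-\eta}/\sigma_k.$$
With $\chi_k=\mathbb P(0<W_k<1)\le\min\{q_k,f_k\}$, we obtain
$$\chi_k\le C\mu_kq_k^{1-\eta},\qquad f_k\le Cm\,\mu_kq_k^{1-\eta}. \tag{3.15}$$

Next we claim that
$$\pi_k\ge c\,(|\Pi_k|+\delta)\,\mu_kq_k^{1+\eta}. \tag{3.16}$$
We may assume $q_k>0$, which forces $\Pi_k\ge-4\sigma_k$. If $\Pi_k>8\sigma_k$, then $W_k\ge\Pi_k/2$, and (3.16) follows. Otherwise $|\Pi_k|+\delta\le9\sigma_k$. In this case use $\mathbb P(W_k>q_k/(2f_k))\ge q_k/2$. It gives
$$\pi_k\ge c\,q_k\min\{1,\sigma_kq_k^\eta\}\ge c\,\sigma_k\mu_kq_k^{1+\eta},$$
which proves (3.16).

Since $\Pi_k-\Pi_{k+1}\ge\pi_k$, (3.16) implies
$$\sum_k\mu_kq_k^{1+\eta}\le C\int_{-m}^1\frac{dt}{|t|+\delta}\le C\log m.$$
Treating the cases $q_k\le1/m$ and $q_k>1/m$ separately gives $\sum_k\mu_kq_k^{1-\eta}\le Cm^{3\eta}$. By (3.15),
$$\sum_k\chi_k\le Cm^{3\eta},\qquad\sum_kf_k\le Cm^{1+3\eta}.$$

As functions of $(\Pi_k,x_k)$, both $\pi_k$ and $\Phi_k$ are $C^2$. Their first derivatives are $O(\chi_k)$. Their second derivatives are $O(f_k)$, because $\theta''$ is the difference of the point masses at 0 and 1.

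Let $\|h\|_\infty,\|h'\|_\infty\le1$. The recursion gives
$$\partial_h\Pi_{k+1}=(1-\chi_k)\,\partial_h\Pi_k+\mathbb E[a\theta'(W_k)]\,h_k,$$
and hence $|\partial_h\Pi_k|\le2$. Differentiating again gives $|\partial_h\partial_{h'}\Pi_k|\le C\sum_jf_j$. Therefore
$$|\partial_h\Phi_k|\le C\chi_k,\qquad|\partial_h\partial_{h'}\Phi_k|\le C\Big(f_k+\chi_k\sum_jf_j\Big).$$
Summing over $k$ proves (3.14). It follows that $\Phi'$ is $\nu$-Hölder with constant $Cm^{\nu+6\eta}$.

**STEP 4: Hiding the coordinates.** For indices $i_1<\dots<i_m$, let $\iota$ place $\mathbb R^m$ on these coordinates. Put
$$F(z)=Z^{-1}\,\iota\,\Phi(m^{1/p}\iota^*z),\qquad Z=Cm^{\nu+(1+\nu)/p+6\eta}.$$
By Steps 1 and 3, $F\in\mathcal C_{p,\nu}$ when $C$ is large.

Regard the output as query number $m$, and choose the indices recursively. Given $i_1,\dots,i_{k-1}$, simulate the method, answering each query $t<k$ with the germ built from $(\Phi_1,\dots,\Phi_t,0,\dots,0)$. This determines the law of query $k$. Its coordinates tend to zero almost surely. So we can choose a nonrandom $i_k>i_{k-1}$ such that, with probability at least $1-1/(2m)$, all its coordinates from $i_k$ on are smaller than $m^{-1/p}\delta/4$ in absolute value.

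With probability at least $1/2$, all $m$ of these events occur. By Step 2, the simulated answers are then the true ones. By (3.13) and Hölder's inequality, the residual at the output is at least $m^{-1/p}/(2Z)$. This proves (a).

**STEP 5: Affine maps.** We use the classical chain construction [20]. For orthonormal $u_1,\dots,u_{2n+2}$ in $\mathbb R^{3n+3}$, define $Su_k=(u_{k+1}-u_{k-1})/2$, with $u_0=u_{2n+3}=0$. Let $S=0$ on the orthogonal complement. Then $S$ is skew and $\|S\|\le1$.

Put $t=1/(4\sqrt{n+1})$. The map $x\mapsto Sx+tu_1$ vanishes at $2t\sum_{k\text{ even}}u_k$, which has norm $1/2$.

Against a deterministic method, choose each $u_k$ orthogonal to all queries with index less than $k$, counting the output as query $n+1$. This is consistent, since the answer to query $j$ then involves only $u_1,\dots,u_{j+1}$. The output is orthogonal to $u_{2n+2}$. So the $n+1$ odd coordinates of its residual sum to $t$, and the residual has norm at least $1/(4n+4)$.

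By Dvoretzky's theorem there is a linear map $\iota:\mathbb R^{3n+3}\to\ell_q$ with $\frac12\|x\|_2\le\|\iota x\|_q\le\|x\|_2$. By the Hahn–Banach theorem, the image under $\iota^*$ of the unit ball of $\ell_p$ contains the Euclidean ball of radius $1/2$. Fix $\iota$ first, and apply the construction to the images of the queries under $\iota^*$. Then $F(z)=\iota(S\iota^*z+tu_1)$ proves (b). □

Theorems 3.1 and 3.3 together prove Theorem 1.1. At $\nu=(p-2)/(p+1)$ we obtain $n^{-1+o(1)}$, and we do not know whether $O(1/n)$ holds there.

## 4. Applications and Example

### 4.1. Applications

#### 4.1.1. Split equality variational inclusions

Let $E_1,E_2$ be closed subspaces of $L_p$ spaces with $2\le p<\infty$, and let $E_3$ be an $L_p$ space. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded and linear. Let $T_i=F_i+M_i$, where $M_i$ is maximal monotone. Assume that $F_i$ is monotone and differentiable, with $\|F_i'(0)\|\le L$ and with a $\nu$-Hölder derivative of constant $H$. Assume also that $(p-2)/(p+1)<\nu\le1$.

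**Corollary 4.1.** *Suppose that (1.1) has a solution with $\|x^*\|,\|y^*\|\le R$. Without knowing $\|A\|$, $\|B\|$, $L$, $H$ or $\nu$, one can find $x$, $y$, $t_1\in T_1x$, $t_2\in T_2y$ and $w\in E_3^*$ such that*
$$\|Ax-By\|+\|t_1+A^*w\|+\|t_2-B^*w\|\le\varepsilon,$$
$$0\le\langle t_1,x-x^*\rangle+\langle t_2,y-y^*\rangle\le CR\varepsilon,$$
*in at most $C\big(1+((\|A\|+\|B\|+L)R+HR^{1+\nu})/\varepsilon\big)$ steps of (3.2).*

**Proof.** Work in $E_1\times E_2\times E_3^*$, with $M=M_1\times M_2\times\{0\}$ and
$$F(x,y,w)=(F_1x+A^*w,\ F_2y-B^*w,\ By-Ax).$$
The point $u=(x^*,y^*,0)$ is a zero of $F+M$. Apply Corollary 3.2, adding the condition $\|z_n\|\le\rho R$ to the stopping test. By (3.4), this condition holds whenever (3.3) does.

The first inequality is $\|g_n\|\le\varepsilon$. The sum in the second equals $\langle g_n,z_n-u\rangle$, because $Ax^*=By^*$. □

For split equality convex minimization, $T_1=\partial\phi$ and $T_2=\partial\psi$. The second inequality then gives
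$$\phi(x)-\min\phi+\psi(y)-\min\psi\le CR\varepsilon.$$
So the mismatch $\|Ax-By\|$ and both optimality gaps are $O(1/n)$. For general $T_i$, the corollary does not assert that $t_1$ and $t_2$ are themselves small.

#### 4.1.2. Convex minimization

For convex functions with a Lipschitz gradient on the unit ball of $\ell_p$, Guzmán and Nemirovski [12] proved a lower bound of order $n^{-1-2/p}$. With a Lipschitz Hessian, gradients alone give the Hilbert rate $n^{-2}$.

Let $Q$ be a closed convex subset of the unit ball of $E$, with $0\in Q$ and normal cone operator $\mathcal N_Q$. Let $f$ be convex and twice differentiable near $Q$. Assume that $\|f''(0)\|\le L$ and that $f''$ is $H$-Lipschitz on $Q$.

Put $a_j=j^2$, $h_j=\sum_{i\le j}a_i$ and $z_0=v_0=0$. With $\xi_j$ from (2.4), iterate
$$\begin{cases}
\tilde z_j=(h_{j-1}z_{j-1}+a_jv_{j-1})/h_j,\\
\Lambda\xi_j+a_jf'(\tilde z_j)+\eta_j+\sum_{i<j}(a_if'(z_i)+\eta_i)=0,\quad\eta_j\in\mathcal N_Q(v_j),\\
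z_j=(h_{j-1}z_{j-1}+a_jv_j)/h_j.
\end{cases} \tag{4.1}$$

**Theorem 4.2.** *Let $\varepsilon>0$ and $\Lambda=\varepsilon h_n/(C_0+1)$. If $n^2\ge C(L+H)/\varepsilon$, then $f(z_n)-\min_Qf\le\varepsilon$.*

**Proof.** The steps are solvable by Lemmas 2.1 and 2.3. Let $u$ minimize $f$ on $Q$. Put $d_j=v_j-v_{j-1}$ and $e_j=a_j(f'(z_j)-f'(\tilde z_j))$. Convexity and (2.6) give, for each $k\le n$,
$$\begin{aligned}0\le h_k(f(z_k)-f(u))&\le\sum_{j\le k}a_j\langle f'(z_j),v_j-u\rangle\\&\le\Lambda(C_0-c_0[S_k])+\langle e_k,v_k-u\rangle-\sum_{j<k}\langle e_j,d_{j+1}\rangle.\end{aligned} \tag{4.2}$$

We have $e_j=c_jK_jd_j$, where $c_j=a_j^2/h_j\le3j$ and $K_j$ is the average of $f''$ on $[\tilde z_j,z_j]$. Since $a_j/h_j\le3/j$, we also have $\|K_{j+1}-K_j\|\le CH/j$.

Assume inductively that $[S_{k-1}]\le(C_0+1)/c_0$. Since $\|d_k\|\le2$, (2.5) gives $\|(\sum_{j\le k}d_j^2)^{1/2}\|\le C$. Substitute
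$$K_j=K_k-\sum_{i=j}^{k-1}(K_{i+1}-K_i)$$
in the last sum of (4.2), and apply (2.2) to each operator. The terms of (4.2) that involve the $e_j$ are then bounded by
$$C(L+H)k+C\sum_{i<k}\frac Hi\cdot i\le C(L+H)n.$$
This is at most $\Lambda$, because $h_n\ge n^3/3$. So (4.2) gives $[S_k]\le(C_0+1)/c_0$, which completes the induction. At $k=n$ it also gives the claim. □

### 4.2. Example

Let $p>2$. Let $W:E\to L_p$ be bounded and linear, let $S:E\to E^*$ be bounded, linear and monotone, and let $f\in E^*$. Consider
$$F(z)=W^*J_p(Wz)+Sz-f.$$
The derivative of $J_p$ at $y$ is multiplication by $(p-1)|y|^{p-2}$. On bounded sets it is Hölder continuous with exponent $\nu=\min\{1,p-2\}$. This exceeds $(p-2)/(p+1)$ for every $p>2$. Hence, for any maximal monotone $M$ such that $F+M$ has a zero within the known distance $R$, Corollary 3.2 reaches residual $\varepsilon$ in $O(1/\varepsilon)$ steps.

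With $E=W_0^{1,p}$ on a bounded domain and $W=\nabla$, this covers the $p$-Laplacian with a monotone linear perturbation.

With $W(x,y)=Ax-By$, $S=0$ and $f=0$, the map $F$ is the coupling term in the iteration of [16]. Take $M=T_1\times T_2$, and suppose that (1.1) has a solution $z^*$. Pairing $0\in Fz+Mz$ with $z-z^*$ gives $\|Wz\|^p\le0$. So the zeros of $F+M$ are exactly the solutions of (1.1), for arbitrary maximal monotone $T_1$ and $T_2$.
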